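# The Limits of Adaptation in Learning the Crowd Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, how many comparisons can be saved by choosing them adaptively in the relative similarity model of Tamuz, Liu, Belongie, Shamir and Kalai. The $n$ objects form a worst-case set in $\mathbb R^d$, with $d\ge2$ fixed and a bound on distance ratios that enters only through logarithms. The goal is to predict the answer probability of a random triple with mean squared error $\epsilon$. Without adaptation this takes $\tilde\Theta(n/\epsilon)$ queries. With adaptation, in the purely scale-invariant model, it takes $\tilde\Theta(n+\min\{n/\epsilon,G\})$, where $G=\epsilon^{-5/4}$ in the plane and $G=n^{(d-3)/(d+1)}\epsilon^{-2d/(d+1)}$ for $d\ge3$. The lower bound comes from a stack of flat sheets, and a new algorithm matches it. We also find the cost of the model's regularizer $\mu$. The lower bound, though not the matching upper bound, extends to unit-length kernels of rank $d+1$.

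## 1 Introduction

Human judgments are the expensive part of learning a similarity function from a crowd. Tamuz et al. (2011) proposed to economize on them by asking only the most informative triplet comparisons. They argued that this calls for a scale-invariant model of the answers, and that a logistic model leads to poor questions. In their experiments, random selection needed about 60% more triples to reach certain levels of performance. They expected little advantage at very small or very large budgets.

This leaves open how large the saving could be with the best possible selection rule. Scale invariance suggests that it could be very large, since comparisons among close objects magnify small differences. On the other hand, the close objects must be located too, and they may fail to reveal some directions.

We answer the question for worst-case data in fixed dimension, measuring performance by squared prediction error on random triples. Our main contribution is an example that limits every adaptive rule, together with an algorithm showing that no example is substantially worse.

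### 1.1 Adaptive triples versus random triples

Random triples reach error $\epsilon$ after about $n/\epsilon$ queries, and no nonadaptive design does much better. The table gives the optimal adaptive cost in the purely scale-invariant model ($\mu=0$), omitting logarithmic factors.

| Dimension | Cost is $n$ when | Cost in between | Cost is $n/\epsilon$ when | Largest saving |
|---|---|---|---|---|
| $2$ | $\epsilon\ge n^{-4/5}$ | $\epsilon^{-5/4}$ | $\epsilon\le n^{-4}$ | $n^{4/5}$ |
| $3$ | $\epsilon\ge n^{-2/3}$ | $\epsilon^{-3/2}$ | $\epsilon\le n^{-2}$ | $n^{2/3}$ |
| $d\ge4$ | $\epsilon\ge n^{-2/d}$ | $n^{\frac{d-3}{d+1}}\epsilon^{-\frac{2d}{d+1}}$ | $\epsilon\le n^{-4/(d-1)}$ | $n^{2/d}$ |

The saving rises to a power of $n$ and then disappears. In dimensions two and three there is a range of accuracies in which the cost does not depend polynomially on the number of objects.

Scale invariance is responsible for the saving. For unit-length kernels with regularizer $0<\mu\le1$, the worst-case saving is at most $1/\mu$, and it is gone once $\epsilon\le\mu^2$. For the logistic model on the unit ball there is no worst-case saving. Both statements hold up to logarithmic factors.

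## 2 Limits of adaptation

We begin with an informal account of the exponents. Suppose each object must be located to within $\rho=\sqrt\epsilon$ in the unit cube. If a displacement of $\rho$ changes every distance by a relative amount at most $\eta$, then detecting it takes about $1/\eta^2$ queries. On a cubic grid, nearest neighbors give $\eta\approx\rho n^{1/d}$, which suggests a total cost of $n^{1-2/d}/\epsilon$.

Now arrange the objects in horizontal sheets, with spacing $\lambda$ within a sheet and a larger gap $g$ between sheets. Lift one object by $\rho$. Its close neighbors lie at right angles to the motion, so its distances to them change by a relative amount of only $\rho^2/\lambda^2$. Its distances to other sheets change by at most about $\rho/g$. Setting both quantities equal to $\eta$ leaves room for
$$N=\frac1{g\lambda^{d-1}}=\frac{\eta^{(d+1)/2}}{\rho^d}$$
sites, which cost
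$$\frac N{\eta^2}=N^{\frac{d-3}{d+1}}\epsilon^{-\frac{2d}{d+1}}$$
queries in total. For $d>3$ it is hardest to give each object its own site. For $d=2$ it is hardest to have one sheet, with the objects moving in $\epsilon^{-1/4}$ groups.

## 3 Related work

For noiseless answers, Jamieson and Nowak (2011) show that determining all comparisons takes $\Omega(dn\log n)$ queries, and far more if the queries are random. For noisy answers that depend on differences of squared distances, Jain et al. (2016) bound the prediction error from $O(dn\log n)$ random triples. Ghosh et al. (2019) analyze a landmark design for the logistic link. These are the closest results we know, and they do not give an optimal adaptive trade-off between queries and accuracy.

Chumbalov et al. (2024) prove exponential convergence for locating one target with a scale-free oracle, when the positions of the query points are known. Here all positions are unknown. Adaptive selection has also been studied experimentally, with differing conclusions about its value (Jamieson et al., 2015; Canal et al., 2020; Sievert et al., 2023).

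Several of our tools are borrowed. The lower bound uses Assouad's (1983) hypercube method. Javanmard and Montanari (2013) use a bending map for a localization lower bound under adversarial noise. The contrast between linear stability of wide point sets and square-root stability of flat ones appears in Arias-Castro et al. (2020), and Lemma 4 is a variant of their bounds. Our local fit is a form of landmark MDS (de Silva and Tenenbaum, 2004), and it recovers an additive constant from an eigenvalue, as Jain et al. do. We also use maximum-volume bases (Awerbuch and Kleinberg, 2004), grid coresets (Agarwal et al., 2004), flatness tests across scales (Jones, 1990), and randomly shifted grids (Arora, 1998).

## 4 Preliminaries

A *model* consists of points $M_1,\dots,M_n\in\mathbb R^d$ and a number $\mu\ge0$. Write $\delta_{ab}=\|M_a-M_b\|^2$. Put $D_{ab}=\mu+\delta_{ab}$ for $a\ne b$, and $D_{aa}=0$. A query is an ordered triple of distinct objects. The crowd reports that the head $a$ is closer to $b$ than to $c$ with probability
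$$p^a_{bc}=\frac{D_{ac}}{D_{ab}+D_{ac}}.$$
Triples may be repeated, and each answer is drawn independently. This is the relative model of Tamuz et al., regularized by dimension. Their additional constraint $\|M_a\|=1$ is treated in Section 6.2.

An algorithm outputs predictions $\hat p^a_{bc}\in[0,1]$. Its *error* is
$$\operatorname{avg}_{a,b,c}\,(\hat p^a_{bc}-p^a_{bc})^2,$$
where the average is over all triples. This is the excess squared loss on a random triple. By Pinsker's inequality, our lower bounds also hold for excess log-loss.

Let $\mathcal C(\nu,\Lambda)$ be the class of models satisfying
$$0<\max_{a\ne b}D_{ab}\le\Lambda\min_{a\ne b}D_{ab},\qquad \operatorname{avg}_{a,b,c}\frac{\mu}{D_{ab}+D_{ac}}\le\nu .$$
Thus $\nu\in[0,1/2]$ measures $\mu$ against the size of a typical triple, and $\nu=0$ is the purely scale-invariant case. Let $m_{\rm ad}$ be the least budget with which some adaptive algorithm has expected error at most $\epsilon$ on every model in the class. Define $m_{\rm non}$ likewise for algorithms that choose all triples in advance. Algorithms may be randomized and may know $n,d,\epsilon,\nu,\Lambda$. We count only queries.

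Constants $C,C_0,C_1$ and those implicit in $O,\lesssim,\gtrsim,\asymp$ depend only on $d$, and $C$ may change from line to line. Put $L=\lceil\log_2(n\Lambda/\epsilon)\rceil$. A tilde hides factors of at most $CL^C$. Finally, define
$$G(n,\epsilon)=\begin{cases}\epsilon^{-5/4},&d=2,\\ n^{\frac{d-3}{d+1}}\epsilon^{-\frac{2d}{d+1}},&d\ge3,\end{cases}\qquad
Q(n,\epsilon,\nu)=n+\min\Big\{\frac n\epsilon,\ \frac{n\nu^2}{\epsilon^2}+G(n,\epsilon)\Big\}.$$

## 5 Our example

The *sheet example* has integer parameters $s,k\ge1$ with $N=sk^{d-1}\le n/2$, a displacement $0<\rho\le1/(2s)$, and a hidden vector $\sigma\in\{0,1\}^N$. We call the last coordinate the height.

* There are $N$ *sites*, the points of $\{0,\frac1k,\dots,\frac{k-1}k\}^{d-1}\times\{0,\frac1s,\dots,\frac{s-1}s\}$. Sites of equal height form a *sheet*. Each site receives a *group* of $\lfloor n/(2N)\rfloor$ objects.
* At most $n/(2k)$ of these objects share any given first coordinate. Separate them by adding $0,\frac1n,\frac2n,\dots$ to that coordinate.
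* Lift group $i$ by $\sigma_i\rho$.
* The remaining objects, at least $n/2$ of them, are fixed *landmarks*. Their first coordinates are $-\frac1n,-\frac2n,\dots$, their heights alternate between $3$ and $-2$, and their other coordinates are zero.

The configuration has diameter $O(1)$, and all first coordinates are at least $1/n$ apart. Hence, for every $\sigma$ and $\mu$,
$$\operatorname{avg}_{a,b,c}\frac1{D_{ab}+D_{ac}}\lesssim\sum_{i,j=1}^n\frac1{i^2+j^2}\lesssim\log n. \tag{1}$$
For $\mu\le1$ and large $n$, the example therefore belongs to $\mathcal C(\nu,\Lambda)$ whenever $\nu\ge C\mu\log n$ and $\Lambda\ge n^3$.

## 6 A matching adaptive algorithm

The algorithm repeatedly discards half of the objects, after expressing each discarded object as an affine combination of retained ones. It learns these combinations from comparisons inside small pieces of the data.

* Partition the current objects into cubes of side about $g$.
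* Fit each piece to relative accuracy $\eta$. Accept it if it is wide in every direction, or if it is very small. Otherwise subdivide it. A piece is subdivided only when it is flat, so it has few parts.
* Retain polylogarithmically many objects from each accepted piece, and express the rest in terms of them.
* Repeat with new values of $g$ and $\eta$. When few objects remain, fit them accurately and substitute back.

This procedure estimates squared distances with small additive error. A triple that is tiny compared with the whole data set needs more, so we run the procedure on a family of subsets covering all scales.

### 6.1 Query guarantee

**Theorem 1.** *Fix $d\ge2$. There are $n_0$ and $\epsilon_0>0$ such that, for all $n\ge n_0$, $0<\epsilon\le\epsilon_0$, $\nu\in[0,1/2]$ and $\Lambda\ge n^3$,*
$$\frac{Q(n,\epsilon,\nu)}{\log^2n}\lesssim m_{\rm ad}\le\tilde O\big(Q(n,\epsilon,\nu)\big),\qquad \frac n{\epsilon\log n}\lesssim m_{\rm non}\le\tilde O\Big(\frac n\epsilon\Big).$$
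*For $\nu=0$ the factor $\log^2n$ can be omitted. The last upper bound is attained by uniformly random triples.*

The proof is in Appendix A. If an embedding is wanted, one can output a model in the class whose probabilities are nearest to $\hat p$ in mean square. This multiplies the error by at most four.

### 6.2 Unit-length kernels and the logistic model

The example also applies to the two models that Tamuz et al. compare. Write $K_{ab}=M_a\cdot M_b$.

**Theorem 2.** *Fix $d\ge2$, and let $n$ be large enough and $\epsilon$ small enough in terms of $d$.*

*(a) Fix any known $\mu\in[0,1]$. In the relative model on distinct unit vectors in $\mathbb R^{d+1}$, worst-case expected error $\epsilon$ requires $\gtrsim Q(n,\epsilon,\mu)$ adaptive queries. If $\mu>0$, then $O\big(\frac n\epsilon\log\frac1{\mu\epsilon}\big)$ random triples suffice.*

*(b) In the logistic model $p^a_{bc}=1/(1+e^{K_{ac}-K_{ab}})$ on the unit ball of $\mathbb R^d$, worst-case expected error $\epsilon$ requires $\gtrsim n/\epsilon$ adaptive queries, and $O\big(\frac n\epsilon\log\frac1\epsilon\big)$ random triples suffice.*

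The proof is in Appendix B. Part (a) is tight up to a logarithm when $\epsilon\le\mu^2$. For smaller $\mu$ a gap can remain, since our lower bound for unit vectors has the exponents of dimension $d$ and our algorithm has those of dimension $d+1$. The lower bounds apply in particular to the information-gain rule of Tamuz et al. We do not know whether that rule attains them.

## Appendix A. Proof of Theorem 1

Both adaptive bounds are expressed through
$$h(N,\epsilon)=\min\Big\{\frac N\epsilon,\ N^{\frac{d-3}{d+1}}\epsilon^{-\frac{2d}{d+1}}\Big\}.$$
For $\epsilon\le1$, maximizing over real $N$ gives
$$H(n,\epsilon):=\max_{1\le N\le n}h(N,\epsilon)=\min\{n/\epsilon,\ G(n,\epsilon)\}. \tag{2}$$
Indeed, for $d\ge3$ both terms of $h$ are nondecreasing in $N$. For $d=2$ the second decreases, and the two cross at $N=\epsilon^{-1/4}$.

### A.1 Analysis of the example

**Lemma 1.** *Consider the sheet example with $\mu\in[0,1]$ and uniformly random $\sigma$. Let*
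$$\eta=\max\Big\{4s\rho,\ \frac{\rho^2}{\mu+1/(4k^2)}\Big\}.$$
*An adaptive algorithm with $m\le\frac N6\max\{1,\eta^{-2}\}$ queries has expected error at least $\rho^2/C_1$.*

*Proof.* Let $\mathcal T_i$ be the set of triples $(a,b,c)$ with $a$ in group $i$, $b$ an upper landmark and $c$ a lower landmark. These sets are disjoint, and each contains a fraction $\gtrsim1/N$ of all triples. On $\mathcal T_i$ the probabilities depend only on $\sigma_i$, and $D_{ab},D_{ac}\in[4,C]$. The derivative of the log-odds with respect to the height $u\in[0,1]$ of $a$ is
$$\frac{2(u+2)}{D_{ac}}+\frac{2(3-u)}{D_{ab}}\gtrsim1.$$
So flipping $\sigma_i$ changes each of these probabilities by $\gtrsim\rho$.

Decode $\sigma_i$ by choosing the value whose probability vector on $\mathcal T_i$ is nearer to $\hat p$ in Euclidean norm. A wrong decoding implies mean squared error $\gtrsim\rho^2$ on $\mathcal T_i$. Let $\mathbb P_\sigma$ be the law of the transcript, including the algorithm's randomness, and let $\sigma^i$ be $\sigma$ with bit $i$ flipped. A test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. Therefore
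$$\mathbb E[\text{error}]\gtrsim\rho^2(1-\tau),\qquad \tau=\operatorname{avg}_{i,\sigma}\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i}). \tag{3}$$

We claim that flipping a bit changes every $\log D_{ab}$ by at most $\eta$. Only pairs with exactly one object in the flipped group are affected.

* If both objects belong to the same sheet, their horizontal distance is at least $1/(2k)$. Their squared vertical distance switches between $0$ and $\rho^2$, so the change is at most $\rho^2/(\mu+1/(4k^2))$.
* Otherwise their vertical distance is at least $1/(2s)$ throughout the motion. The derivative of $\log D_{ab}$ is then at most $4s$ in absolute value, so the change is at most $4s\rho$.

Thus a flip changes the log-odds of a query by at most $2\eta$, and only if the query involves that group. Bernoulli laws whose log-odds differ by $t$ have KL divergence at most $t^2/8$.

Let $T_i$ count the queries involving group $i$, so that $\sum_iT_i\le3m$. The chain rule gives $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le\frac12\eta^2\,\mathbb E_\sigma T_i$. By the inequalities of Pinsker and Jensen, $\tau\le\sqrt{3m\eta^2/(4N)}$. The two laws also agree on transcripts with $T_i=0$, so $\tau\le3m/N$. One of these bounds is at most $1/2$, and (3) finishes the proof. ∎

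**Lemma 2.** *Fix $\mu\in[0,1]$. An adaptive algorithm with expected error at most $\epsilon\le\epsilon_0$ on all sheet examples with this $\mu$ needs $m\gtrsim Q(n,\epsilon,\mu)$ queries.*

*Proof.* Take $\rho^2=2C_1\epsilon$, with $\epsilon_0$ small enough that $\rho\le1/2$. By Lemma 1, $m\gtrsim N\max\{1,\eta^{-2}\}$ for every admissible $s,k$.

First take $s=1$ and $k=\lfloor(n/2)^{1/(d-1)}\rfloor$. Then $N\asymp n$, and $\eta\le\max\{4\rho,\rho^2/\mu\}$ if $\mu>0$. Hence
$$m\gtrsim n+\min\{n/\epsilon,\ n\mu^2/\epsilon^2\}.$$

Next fix a real $N_0\in[1,n/2]$ and put $\eta_*=(N_0\rho^d)^{2/(d+1)}$, so that $h(N_0,\rho^2)=N_0/\max\{\rho,\eta_*\}^2$.

* If $\eta_*\le\rho$, then $N_0\le\rho^{-(d-1)/2}$. Take $s=1$ and $k=\lfloor N_0^{1/(d-1)}\rfloor$. Then $N\asymp N_0$, $N\le N_0$ and $\eta\le4\rho$.
* If $\rho<\eta_*\le1/2$, take $s=\lfloor\eta_*/\rho\rfloor$ and $k=\lfloor\sqrt{\eta_*}/\rho\rfloor$. Then $s\rho\le1/2$, $N\asymp N_0$, $N\le N_0$ and $\eta\le4\eta_*$.
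* If $\eta_*>1/2$, then $h(N_0,\rho^2)\le2n$.

In each case $m\gtrsim h(N_0,\rho^2)$. By (2), $m\gtrsim H(n/2,\rho^2)\gtrsim H(n,\epsilon)$. Adding the bounds proves the lemma. ∎

### A.2 Local fits

For the upper bound, note that $D_{ab}/D_{ac}=(1-p^a_{bc})/p^a_{bc}$, and that $p\mapsto\min\{(1-p)/p,64\}$ is Lipschitz. By Hoeffding's inequality, $O(L/\eta^2)$ repetitions of a query estimate this capped ratio within $\eta$. The failure probability is at most $2^{-CL}$, with $C$ as large as we like.

We analyze a run in which any estimate that misses its tolerance is replaced by the true value. That run makes $\tilde O(n)$ estimates, so it coincides with the real run except with probability $\epsilon$. The real algorithm predicts $1/2$ if it would exceed its budget or cannot carry out a step.

For a set $A$ of at least two objects, let $R(A)=\max_{a,b\in A}D_{ab}$. This is $\mu$ plus the squared diameter of $A$.

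**Lemma 3.** *With $\tilde O(|A|)$ queries one can find $o,z\in A$ such that the* unit *$U_A=D_{oz}$ lies in $[R(A)/8,R(A)]$. After that, for any $\eta\in(0,1]$:*

*(i) For $a,b\in A$, the ratio $D_{ab}/U_A$ can be estimated within $\eta$ using $\tilde O(\eta^{-2})$ queries.*

*(ii) For $B\subseteq A$ with $|B|\ge d+2$, using $\tilde O(|B|\eta^{-2})$ queries one can estimate $\mu/U_A$ within $\eta$ and find $y_a\in\mathbb R^d$ with*
$$\big|\,\|y_a-y_b\|^2-\delta_{ab}/U_A\big|\le\eta\qquad(a,b\in B).$$

When $B=A$, we call $y$ an *$\eta$-fit* of $A$.

*Proof.* Fix $o$ and scan the other objects, keeping an incumbent $z$. Replace $z$ by $a$ when the capped ratio $D_{oa}/D_{oz}$, estimated within $1/2$, exceeds $3/2$. The value $D_{oz}$ only increases, and at the end $D_{oa}\le2D_{oz}$ for all $a$. Since $D_{ab}\le2D_{oa}+2D_{ob}$, we get $R(A)\le8D_{oz}$. Rescale so that $U_A=1$.

(i) If the pair meets $\{o,z\}$, then $D_{ab}$ is either known or a ratio with head $o$ or $z$. Otherwise $\max\{D_{ao},D_{az}\}\ge1/4$, so we can find $w\in\{o,z\}$ with $D_{aw}\ge1/8$. Estimate $D_{aw}$ and $D_{ab}/D_{aw}\le64$ within $\eta/C$, and multiply.

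(ii) Take distinct $a_0,\dots,a_{d+1}\in B$, and form
$$F_{ij}=\tfrac12(D_{a_0a_i}+D_{a_0a_j}-D_{a_ia_j}),\qquad1\le i,j\le d+1.$$
This is the Gram matrix of $d+1$ vectors in $\mathbb R^d$, which is singular, plus $\frac\mu2E$ with $E=I+\mathbf 1\mathbf 1^T$. Hence $\mu/2$ is the least eigenvalue of $E^{-1/2}FE^{-1/2}$, a Lipschitz function of $F$. By (i) we can therefore estimate $\mu$, and then any entry of
$$Z_{ab}=(M_a-M_{a_0})\cdot(M_b-M_{a_0}),$$
within $\xi=\eta/C$ at cost $\tilde O(\eta^{-2})$.

Run pivoted Cholesky factorization on the estimates $\hat Z$, measuring entries as they are needed. For the analysis, regard entries that are never measured as exact. If all diagonal estimates are at most $4\xi$, stop. In that case all $|Z_{ab}|\le5\xi$.

Otherwise let $j$ maximize $\hat Z_{jj}$, and give each $y_a$ the next coordinate $\ell_a=\hat Z_{aj}/\hat Z_{jj}^{1/2}$. Here $Z_{jj}\ge3\xi$ and $Z_{aa}\le2Z_{jj}$, so $|Z_{aj}|\le\sqrt2Z_{jj}$. On the region $|u|,|v|\le2Z_{jj}$, $w\ge\frac23Z_{jj}$, the partial derivatives of $uv/w$ are bounded by $3$, $3$ and $9$. Thus $\hat Z-\ell\ell^T$ is entrywise within $16\xi$ of the Schur complement $Z-Z_{\cdot j}Z_{j\cdot}/Z_{jj}$, which is positive semidefinite and has smaller rank. Repeat with these two matrices and tolerance $16\xi$.

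After at most $d$ pivots, $y_a\cdot y_b$ is within $7\cdot16^d\xi$ of the original $Z_{ab}$ for all $a,b$. Only the diagonal and at most $d$ columns have been measured. ∎

The *width* of a point set is the least thickness of a slab containing it.

**Lemma 4.** *Let $(x_a)$ and $(y_a)$ be finite families in $\mathbb R^d$ whose squared distances agree within $\eta$.*

*(i) Some isometry of $\mathbb R^d$ carries every $x_a$ to within $C_0\sqrt\eta$ of $y_a$.*

*(ii) Suppose $\sum\alpha_a=0$, $\sum\alpha_ay_a=0$ and $\|\alpha\|_1\le3$. Then $v=\sum\alpha_ax_a$ satisfies $\|v\|\le3\sqrt\eta$ and $w\|v\|\le3\eta$, where $w$ is the width of $(x_a)$.*

*Proof.* (i) Translate so that $x_o=y_o=0$ for some $o$. Among the vectors $(x_a,y_a)\in\mathbb R^{2d}$, choose a basis of their span with maximum volume. By Cramer's rule, each vector has coefficients in $[-1,1]$ in this basis. Let $X$ and $Y$ hold the two halves of the basis vectors as columns.

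Put $\bar X=(X^TX)^{1/2}$ and $\bar Y=(Y^TY)^{1/2}$, and write $\|\cdot\|_*$ for the trace norm. The matrices $XY^T$ and $\bar X\bar Y$ have the same nonzero singular values. Minimizing over orthogonal $V$ therefore gives
$$\min_V\|VX-Y\|_F^2=\|\bar X\|_F^2+\|\bar Y\|_F^2-2\|\bar X\bar Y\|_*\le\|\bar X-\bar Y\|_F^2\le\|\bar X^2-\bar Y^2\|_*.$$
The last step is the inequality of Powers and Størmer (1970), valid for any two positive semidefinite matrices. The matrix $X^TX-Y^TY$ has size at most $2d$ and entries at most $3\eta/2$ in absolute value, so the right side is $O(\eta)$. The bounded coefficients extend the estimate to every $a$.

(ii) Since $\sum\alpha_a=0$,
$$\|v\|^2=-\tfrac12\sum_{a,b}\alpha_a\alpha_b\|x_a-x_b\|^2, \tag{4}$$
$$v\cdot(x_b-x_c)=\tfrac12\sum_a\alpha_a\big(\|x_a-x_c\|^2-\|x_a-x_b\|^2\big).$$
Both right sides vanish when $x$ is replaced by $y$. Hence $\|v\|^2\le9\eta/2$, and $|v\cdot(x_b-x_c)|\le3\eta$ for all $b,c$. ∎

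### A.3 Thinning

The next lemma is the counterpart of the sheet example. It retains about as many objects as the example has sites.

**Lemma 5.** *Let $B\subseteq A$ be nonempty, rescale so that $U_A=1$, and let $2^{-L}\le\rho\le\eta\le1/16$. There is a known $\Gamma=\tilde O(1)$ such that $\tilde O(|B|\eta^{-2})$ queries produce a set $B'\subseteq B$ with*
$$|B'|\le\Gamma\rho^{-d}\eta^{(d+1)/2},$$
*and a matrix $W\in\mathbb R^{B\times B'}$ whose rows have sum $1$ and $\ell_1$ norm at most $1+1/L$, such that*
$$\Big\|M_a-\sum_{b\in B'}W_{ab}M_b\Big\|\le3\rho+5\sqrt{\eta\mu}\qquad(a\in B).$$

*Proof.* Put $g=\rho/\eta\in[2^{-L},1]$. We partition $B$ recursively, fitting each piece $P$ in its own unit $U_P$. A piece with fewer than $d+2$ objects is retained whole and not processed further, and its objects represent themselves. Call a piece *tiny* if $R(P)\le2\mu$. Subsets of tiny pieces are tiny. The algorithm need not know which pieces are tiny.

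*Cubes.* Compute a $(CL^2)^{-1}$-fit of the piece. Take a smallest cube, of any orientation, containing the fit, and split the piece according to the $2^d$ half-size subcubes.

Suppose $P$ is not tiny, and let $r$ be the side of a smallest cube containing its true points. Its squared diameter exceeds $\mu$, so $U_P\le R(P)\le2dr^2$. By Lemma 4(i), after scaling by $\sqrt{U_P}$ and an isometry, the fit is pointwise within $r/(6L)$ of the truth. So the fitted cube has side at most $r+r/(3L)$, and the true points of each child lie in a cube of side
$$\frac r2+\frac r{6L}+\frac r{3L}=\Big(1+\frac1L\Big)\frac r2.$$
Initially $r\le3$. After $\lceil\log_2(1/g)\rceil\le L$ rounds, every active piece is tiny or has $r\le3eg$. After a constant number of further rounds there are $O(g^{-d})$ pieces, and the active ones satisfy $R(P)\le\max\{2\mu,g^2/16\}$.

*Slabs.* For $0\le j\le J$, set $t_j=\frac12(2\sqrt\eta)^{2^{j-J}}$, where $J\ge0$ is the least integer for which $t_0\ge1/4$. Then
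$$t_{j+1}=2t_j^2,\qquad \sqrt\eta=t_J\le t_j\le\tfrac12,\qquad 2^J\le L.$$
We maintain, for pieces at stage $j$,
$$R(P)\le\max\{2\mu,\ (t_jg)^2\}. \tag{5}$$
The cube rounds establish this for $j=0$.

At stage $j$, compute an $\eta$-fit of $P$. *Accept* $P$ if $j=J$ or if the fit has width at least $(2C_0+1)t_j$. Otherwise the fit has diameter at most $3$ and lies in a slab of thickness $O(t_j)$. Cut it into $O(t_j^{-(d-1)})$ parts of diameter at most $t_j$, and pass them to stage $j+1$.

Each part has true squared diameter at most $(t_j^2+\eta)U_P\le2t_j^2U_P$. If $P$ is not tiny, each part $P'$ therefore has
$$R(P')\le\mu+2t_j^4g^2\le\max\{2\mu,(t_{j+1}g)^2\}.$$
So (5) persists.

Since $\prod_{j<J}t_j=t_J/(2^Jt_0)$, the final number of pieces is at most
$$Cg^{-d}\prod_{j<J}Ct_j^{-(d-1)}=\tilde O\big(g^{-d}\eta^{-(d-1)/2}\big)=\tilde O\big(\rho^{-d}\eta^{(d+1)/2}\big).$$
Here we used $C^J=L^{O(1)}$. Each object takes part in $O(L)$ fits, which gives the query bound.

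*Weights.* Let $P$ be accepted, with fit $y$ of affine dimension $q\le d$. Choose a $q$-simplex $y_{a_0},\dots,y_{a_q}$ of maximum volume. Then
$$y_a=y_{a_0}+\sum_{i=1}^q\beta_i(a)(y_{a_i}-y_{a_0}),\qquad\beta(a)\in[-1,1]^q.$$
Divide $[-1,1]^q$ into boxes of side $1/(2dL)$. Retain $a_0,\dots,a_q$ and one object from each occupied box, which is $O(L^d)$ objects. If $b$ represents the box of $a$, then
$$y_a=y_b+\sum_i\big(\beta_i(a)-\beta_i(b)\big)(y_{a_i}-y_{a_0}).$$
These coefficients form row $a$ of $W$. They sum to $1$ and have $\ell_1$ norm at most $1+1/L$.

*Accuracy.* Let $v=M_a-\sum_bW_{ab}M_b$. Apply Lemma 4(ii) on $P$ with $x=M/\sqrt{U_P}$.

* If $P$ is tiny, then $\|v\|\le3\sqrt{\eta U_P}\le5\sqrt{\eta\mu}$.
* If $P$ is not tiny and $j=J$, then (5) gives $\|v\|\le3\sqrt\eta\,t_Jg=3\rho$.
* If $P$ is not tiny and $j<J$, then by Lemma 4(i) the width of $x$ is at least $(2C_0+1)t_j-2C_0\sqrt\eta\ge t_j$. So $\|v\|\le(3\eta/t_j)\,t_jg=3\rho$. ∎

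**Lemma 6.** *Let $\sqrt\epsilon\le\rho\le1$ and $0<\eta_0\le1/16$. Using $\tilde O\big(|A|\eta_0^{-2}+H(|A|,\rho^2)\big)$ queries, one can estimate all $D_{ab}/U_A$ with $a,b\in A$ within $\tilde O\big(\rho+\sqrt{\eta_0\mu/U_A}\big)$.*

*Proof.* Rescale so that $U_A=1$, and note that $H(|A|,\rho^2)\ge\rho^{-2}$. If $|A|<d+2$, use Lemma 3(i) on every pair. Otherwise start with $B=A$. Given the current $B$, put $N=|B|$ and
$$\eta=\min\Big\{\eta_0,\ \big(N\rho^d/(2\Gamma)\big)^{2/(d+1)}\Big\}.$$
If $\eta\ge\rho$, apply Lemma 5 and replace $B$ by $B'$, which is nonempty and at most half as large. If $\eta<\rho$, pad $B$ to $d+2$ objects if necessary, apply Lemma 3(ii) with accuracy $\rho$, and stop.

There are at most $L$ thinnings. Apart from $\tilde O(\rho^{-2})$ for padding, each step costs
$$\tilde O\big(N/\max\{\eta,\rho\}^2\big)\le\tilde O\big(N\eta_0^{-2}+h(N,\rho^2)\big).$$
This gives the query bound by (2).

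Let $W$ be the product of the weight matrices. Every partial product has row sums $1$ and row $\ell_1$ norms at most $(1+1/L)^L\le e$. By telescoping, $\tilde M_a=\sum_bW_{ab}M_b$ is within $O\big(L(\rho+\sqrt{\eta_0\mu})\big)$ of $M_a$. All distances among the $M_a$, and among the $\tilde M_a$, are $O(1)$. So their squared distances differ by the same order.

By (4), $\|\tilde M_a-\tilde M_b\|^2$ is a known linear combination of squared distances in the final set, with coefficients of total absolute value at most $2e^2$. The final fit therefore determines it within $O(\rho)$. Adding the estimate of $\mu$ finishes the proof. ∎

### A.4 Proof

**Adaptive lower bound.** Take $\mu=\nu/(C\log n)$. By (1), all sheet examples with this $\mu$ belong to the class. Lemma 2 gives $m_{\rm ad}\gtrsim Q(n,\epsilon,\mu)\gtrsim Q(n,\epsilon,\nu)/\log^2n$. When $\nu=0$, we have $\mu=\nu$ and nothing is lost.

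**Adaptive upper bound.** We first build a family of subsets, called *cells*. Let $\kappa=1/(CL^2)$. A triple is *visible* in a cell $A$ if $A$ contains it and $D_{ab}+D_{ac}\ge\kappa U_A$.

Start with $[n]$. Compute a $(\kappa/16)$-fit of the current set, split the fit by a uniformly shifted grid of side $1/(3\sqrt d)$, and recurse to depth $L$. Every set encountered with at least $d+2$ objects is a cell and is fitted. A smaller set is not split, and all its three-element subsets become cells. A triple is always visible in its own three-element cell.

A child $A'$ of $A$ satisfies
$$R(A')\le\mu+R(A)/4\le\max\{2\mu,R(A)/2\}.$$
At depth $L$ we thus have $R(A)\le2\min_{a\ne b}D_{ab}$, so every triple contained in $A$ is visible.

If a triple lies in $A$ but is not visible there, the fitted distances from its head to its other two objects are at most $\sqrt{2\kappa}$. The grid then separates it with probability at most $6d\sqrt{2\kappa}\le1/(2L)$. Hence each triple becomes visible with probability at least $1/2$. Repeat the construction $4L$ times with fresh shifts. Except with probability $n^32^{-4L}\le\epsilon$, every triple is visible in some cell. Each object lies in $O(L^2)$ cells, and the construction costs $\tilde O(n)$ queries.

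The fits, together with Lemma 3(i) for three-element cells, give every $(D_{ab}+D_{ac})/U_A$ within $\kappa/4$. Assign each triple to a cell containing it that maximizes this estimate. For the assigned cell,
$$\kappa/2\le(D_{ab}+D_{ac})/U_A\le16. \tag{6}$$

Put $\theta_A=|A|/n$, so that $\sum_A\theta_A=O(L^2)$. Run Lemma 6 on each cell with
$$\rho_A^2=\min\{1,\epsilon/\theta_A^2\},\qquad\eta_0=\min\{1/16,\epsilon/\nu\},$$
taking $\eta_0=1/16$ if $\nu=0$. Predict each triple from the estimates in its assigned cell, replacing negative estimates by zero and reading $0/0$ as $1/2$. For $u,v>0$ and $\hat u,\hat v\ge0$,
$$\Big|\frac{\hat u}{\hat u+\hat v}-\frac u{u+v}\Big|\le\frac{\max\{|\hat u-u|,|\hat v-v|\}}{u+v}. \tag{7}$$
By (6) and (7), a triple assigned to $A$ has squared error
$$\tilde O\Big(\rho_A^2+\frac{\eta_0\mu}{D_{ab}+D_{ac}}\Big).$$
At most a fraction $\theta_A^3$ of all triples lie in $A$. The error is therefore
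$$\tilde O\Big(\sum_A\theta_A^3\rho_A^2+\eta_0\nu\Big)=\tilde O(\epsilon).$$
The two failure events add at most $2\epsilon$ to its expectation.

The function $H$ is nondecreasing in its first argument, and every exponent of $1/\epsilon$ in (2) is at least one. Hence $H(|A|,\rho_A^2)\le|A|+\theta_A^2H(n,\epsilon)$. Summing over cells, the cost is
$$\tilde O\big(n+n\nu^2/\epsilon^2+H(n,\epsilon)\big).$$
Running the algorithm with $\epsilon$ divided by a suitable polylogarithmic factor brings the expected error below $\epsilon$. Taking the cheaper of this algorithm and the next one gives $\tilde O(Q)$.

**Nonadaptive upper bound.** Normalize models so that $M_1=0$ and $\max D_{ab}=1$. Their $nd+1$ parameters are bounded, and $D_{ab}\ge1/\Lambda$ for $a\ne b$. By (7), some set $\mathcal F$ of at most $(C\Lambda/\epsilon)^{nd+1}$ predictors approximates every model within $\epsilon$ on all triples.

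Query $m$ independent uniform triples, and choose the $f\in\mathcal F$ with least empirical squared loss. For a random triple with answer $Y\in\{0,1\}$, the variable $(f-Y)^2-(p-Y)^2$ is bounded by $1$ in absolute value. Its mean is $\operatorname{error}(f)$, and its second moment is at most $4\operatorname{error}(f)$. By Bernstein's inequality and a union bound, with probability $1-\epsilon$ every such empirical mean is within
$$\tfrac12\operatorname{error}(f)+C\log(|\mathcal F|/\epsilon)/m$$
of $\operatorname{error}(f)$. So $m=O\big(\frac n\epsilon\log\frac\Lambda\epsilon\big)$ gives expected error $O(\epsilon)$, and we rescale $\epsilon$ by a constant. This argument needs no restriction on $\nu$ and works for every $\Lambda\ge1$.

**Nonadaptive lower bound.** Use one sheet with $N\asymp n$, $\mu=0$ and $\rho^2=2C_1\epsilon$. Relabel the objects uniformly at random, and reveal the relabeling after the queries have been chosen. Inequality (3) holds for each relabeling and each list of queries.

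The vector $(\sqrt{p^a_{bc}},\sqrt{p^a_{cb}})$ is the unit vector in the direction of $(\sqrt{D_{ac}},\sqrt{D_{ab}})$. Flipping a bit moves each coordinate of the latter by at most $\rho$. So the squared Hellinger distance between the two answer laws, meaning the squared distance between these unit vectors, is at most $8\rho^2/(D_{ab}+D_{ac})$. It vanishes for all but three bits.

Squared Hellinger distance is subadditive over independent answers and is at least $\mathrm{TV}^2$. Each query is a uniform triple under the relabeling. Hence (1) and Jensen's inequality give
$$\mathbb E\tau\lesssim\sqrt{m\rho^2\log n/N}.$$
If $m\le n/(C\epsilon\log n)$, then $\mathbb E\tau\le1/2$, and by (3) the expected error is at least $\rho^2/C_1>\epsilon$. ∎

## Appendix B. Proof of Theorem 2

The proof of Lemma 1 uses two properties of the answer probabilities. First, on $\mathcal T_i$ they depend only on $\sigma_i$, and they change by $\gtrsim\rho$ when it flips. Second, the flip affects only queries involving group $i$, and it changes their log-odds by $O(\eta)$. We verify both in each model.

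(a) Shrink the sheet example by a small constant factor $\zeta=\zeta(d)$, and map it to the unit sphere by inverse stereographic projection. Squared distances become $f_{ab}\delta_{ab}$, where
$$f_{ab}=\frac{4\zeta^2}{(1+\zeta^2\|M_a\|^2)(1+\zeta^2\|M_b\|^2)}\asymp1.$$
The derivative of $\log f_{ab}$ with respect to either height is $O(\zeta^2)$. When a bit flips, the change in $f_{ab}$ therefore alters $\log(\mu+f_{ab}\delta_{ab})$ by $O(\rho)$. The change in $\delta_{ab}$ alters it by $O(\eta)$, by the two cases in Lemma 1. Since $\eta\ge4\rho$, the second property holds.

On $\mathcal T_i$, for $\zeta$ small enough, lifting $a$ increases $\log(f_{ac}\delta_{ac})$ and decreases $\log(f_{ab}\delta_{ab})$, each at a rate $\gtrsim1$. Both squared distances are $\asymp1$ and $\mu\le1$, so the first property holds. The proof of Lemma 2 now gives $m\gtrsim Q(n,\epsilon,\mu)$.

For $\mu>0$, apply the nonadaptive upper bound in dimension $d+1$ with $\Lambda=1+4/\mu$.

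(b) Take one sheet with $N\asymp n$, and shrink it by a constant factor $\zeta$ into the unit ball. The log-odds are $\zeta^2M_a\cdot(M_b-M_c)$. They are bounded, and a flip changes them by $O(\rho)$, only on queries involving the flipped group. On $\mathcal T_i$ the change is exactly $5\zeta^2\rho$. So the proof of Lemma 1 applies with $\eta=O(\rho)$ and gives $m\gtrsim n/\epsilon$.

The probabilities are Lipschitz in the positions. Hence the least-squares argument of Section A.4 applies with $|\mathcal F|\le(C/\epsilon)^{nd}$. ∎
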